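\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\title{Minimum Energy Analysis for Robust Computation of a Gaussian Sum over a Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M$ users observe independent unit-variance Gaussian sources and share a Gaussian multiple access channel with equal gains, unlimited bandwidth and no feedback. Only the receiver knows the noise variance $N$, and it must estimate the normalized sum of the sources within a prescribed distortion for every $N$. We determine the minimum total energy within a factor of $4$ for every such profile and every $M\ge1$. For the square-law profile $1/(1+\alpha/N^2)$, the minimum lies between $\sqrt{M\alpha}$ and $3.57\sqrt{M\alpha}$. For $M=1$, this raises the constant $0.9057$ of Baniasadi and Tuncel to $1$, which is the exact limit of their family of lower bounds. For $M\ge2$, we also obtain an exact result. No code of any blocklength or bandwidth improves on uncoded transmission while the total energy-to-noise ratio is at most $M/4$ (at most $\sqrt M-1$ for $M=2,3$). Uncoded transmission is strictly suboptimal once this ratio exceeds $M-1$.

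\textit{Index Terms}--Distortion-noise profile, energy-distortion tradeoff, joint source-channel coding, over-the-air computation, uncoded transmission.
\end{abstract}

\section{INTRODUCTION}

In sensor networks and distributed learning, a receiver often needs only the sum of the signals held by many devices. The devices run on batteries, and they may know little about the noise at the receiver. A multiple access channel (MAC) adds its inputs, so uncoded transmission is attractive. Its fidelity, however, grows only linearly with the quality of the channel.

For a single unit-variance Gaussian source, unlimited bandwidth and known noise variance $N$, energy $E$ per source symbol gives the optimal distortion
\begin{equation}\label{shannon}
D=\exp(-E/N).
\end{equation}
This is below the uncoded distortion $1/(1+E/N)$ for every $E>0$. K\"oken and Tuncel \cite{KT} took $N$ to be unknown at the transmitter and asked for the least energy that meets a profile $\D(N)$ for all $N$. For the square law $\D(N)=1/(1+\alpha/N^2)$, Baniasadi and Tuncel \cite{BT} (see also \cite{BKT}) placed this energy between $0.9057\sqrt\alpha$ and $2.3203\sqrt\alpha$. Their scheme quantizes the source in layers and sends every quantization error uncoded. Lev and Khina \cite{LK} later reduced the upper bound, and the lower bound they quote is still that of \cite{BT}. The extension to a MAC is proposed in \cite{BT} as future work.

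We ask how much room for improvement the converse and the scheme of \cite{BT} leave, both for one user and for $M$ users whose receiver wants the sum of their independent sources. The gains are equal, there is no feedback, and the constraint is on total energy. We prove the following.
\begin{itemize}
\item The family of lower bounds used in \cite{BT} has a closed-form supremum. For the square law it is exactly $\sqrt\alpha$.
\item This bound and the layered scheme both extend to $M$ users, and they are within a factor of $4$ for every profile and every $M$. For the square law, a lattice variant reduces the factor to $3.57$.
\item For $M\ge2$, nothing improves on the first uncoded layer until $E/N$ reaches a threshold of order $M$. In that range, extra bandwidth and delay give no gain at all, in contrast with (\ref{shannon}).
\end{itemize}
The last statement is our main converse. It is exact and holds at every blocklength.

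Computation of a Gaussian sum at a known noise level was studied by Nazer and Gastpar \cite{NG}. Exact optimality of uncoded transmission over a MAC is known in several problems with matched bandwidth \cite{NG,Gastpar,LT}. Energy-distortion bounds for reconstructing correlated sources over a MAC appear in \cite{Jain}. Optimality of analog transmission up to constant factors at low signal-to-noise ratio is shown in \cite{JMT} for optimization over a single link. We know of no published result that gives the exact distortion of a Gaussian sum for finitely many users and unlimited bandwidth.

Section~II sets up the problem, and Section~III collects the earlier results that we use. Section~IV proves the lower bounds and then the upper bounds. Section~V lists what remains open.

\section{Notation and Preliminaries}

The sources $X_1,\dots,X_M\sim\mathcal N(\mathbf 0,\mathbf I_n)$ are independent. User $j$ sends $U_j=f_j(X_j)\in\mathbb R^m$, where the encoders $f_j$ are arbitrary measurable maps and may differ between users. The receiver observes $V$ and estimates $S$, where
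\[
V=\sum_{j=1}^MU_j+W,\qquad S=\frac1{\sqrt M}\sum_{j=1}^MX_j,
\]
and $W\sim\mathcal N(\mathbf 0,N\mathbf I_m)$ is independent of the sources. Logarithms are natural. For random vectors of any dimension we normalize by the source length:
\[
\langle A,B\rangle=\tfrac1n\E[A^TB],\qquad \|A\|^2=\langle A,A\rangle .
\]
Thus the energy is $\sum_j\|U_j\|^2$, and the distortion of an estimate $\hat S$ is $\|S-\hat S\|^2$. A \textit{profile} is any function $\D:(0,\infty)\to(0,1]$.

\begin{definition}
The pair $(\D,E)$ is \textit{achievable} with $M$ users if, for each $\epsilon>0$, there are $m$, $n$, encoders not depending on $N$, and decoders $g_N$ such that
\[
\sum_j\|U_j\|^2\le E+\epsilon,\qquad \|S-g_N(V)\|^2\le\D(N)+\epsilon
\]
for all $N>0$.
\end{definition}

As in \cite{KT,BT}, we work with the quality $Q=1/N$, the fidelity $F=1/D$ and the profile $\F(Q)=1/\D(1/Q)$. The infimum of the achievable energies is denoted by $E_M(\F)$, so $E_1$ is the quantity studied in \cite{BT}. Put
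\begin{align}
s(Q)&=\F(Q)-1,\nonumber\\
\psi_M(x)&=\sup_{Q>0}\frac{s(Q)}{Q\,(1+x\,s(Q)/M)},\label{psi}\\
L_M(\F)&=\int_0^1\psi_M(x)\,dx.\label{L}
\end{align}
For $\F(Q)=1+\alpha Q^2$, the supremum in (\ref{psi}) is attained at $Q^2=M/(\alpha x)$. Hence
\begin{equation}\label{square}
\psi_M(x)=\tfrac12\sqrt{M\alpha/x},\qquad L_M(\F)=\sqrt{M\alpha}.
\end{equation}
Uncoded transmission means $U_j=\sqrt{E/M}\,X_j$. It gives $V=\sqrt E\,S+W$ and fidelity $1+EQ$.

\section{Previous Work}

\subsection{Lower Bounds for One User}

The next lemma is due to K\"oken and Tuncel \cite{KT} and appears as Lemma~1 in \cite{BT}. It comes from the broadcast converses of \cite{RFZ,TDS}.

\begin{lemma}\label{family}
Let $\tau_1\ge\dots\ge\tau_K=0$ and $N_1\ge\dots\ge N_K>0$, and write $D_k=\D(N_k)$. Then
\begin{align}
E_1(\F)\ge{}&N_1\log\frac{1+\tau_1}{D_1+\tau_1}\nonumber\\
&+\sum_{k=2}^KN_k\log\frac{(1+\tau_k)(D_k+\tau_{k-1})}{(1+\tau_{k-1})(D_k+\tau_k)}.\label{fam}
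\end{align}
\end{lemma}

The constant $0.9057$ of \cite{BT} results from a numerical search with $K=2$.

\subsection{Bounds for a Sum over the MAC}

The cut-set bound \cite[Theorem~3]{NG} at bandwidth ratio $\kappa=m/n$ reads
\begin{equation}\label{cutset}
D\ge(1+EQ/\kappa)^{-\kappa}\ge e^{-EQ}.
\end{equation}
It is met by uncoded transmission when $\kappa=1$, and the authors of \cite{NG} note that it appears loose for large $\kappa$.

Two other bounds are immediate. Revealing all sources except that of the user with the least energy gives $D\ge M^{-1}e^{-EQ/M}$. For the square law, this genie bound yields $E_M\ge(2/e)\sqrt{M\alpha}$, but it says nothing at fidelities below $M$. In the other direction, giving each user its own band shows that $E_M\le ME_1$.

\subsection{Coding Theorems}

Our upper bounds use three standard facts. In each, $\delta>0$ is arbitrary and $n\to\infty$.

\textit{(F1) Successive refinement \cite{EC}.} Let $1=x_0>\dots>x_K>0$ and $X\sim\mathcal N(\mathbf 0,\mathbf I_n)$. There are functions $I_1,\dots,I_K$ of $X$ such that $I_k$ has rate at most $\frac12\log(x_{k-1}/x_k)+\delta$ and $\|X-\E[X|I_1,\dots,I_k]\|^2\le x_k$.

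\textit{(F2) Capacity per unit energy \cite{Verdu}.} One of $e^{nR}$ messages can be sent at quality $Q$ with energy $(2R+\delta)/Q$ per source symbol and vanishing maximal error probability. The same error probability holds at any higher quality, since the receiver can add noise.

\textit{(F3) Good lattices \cite{ELZ}.} For $\sigma^2>0$, there are lattices in $\mathbb R^n$ with squared covering radius at most $n(1+\delta)\sigma^2$ whose Voronoi cells have probability tending to $1$ under $\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. By convexity of the cell, this probability is no smaller at lower variances.

\section{Main Results}

\subsection{Lower Bound for $E_M(\F)$}

We first find how far Lemma~\ref{family} can be taken.

\begin{theorem}\label{closed}
For every profile, the supremum of the right side of (\ref{fam}) over $K$, $\tau_k$ and $N_k$ equals $L_1(\F)$. For $\F(Q)=1+\alpha Q^2$, it equals $\sqrt\alpha$.
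\end{theorem}

\begin{proof}
Let $x_0=1$, $x_k=\tau_k/(1+\tau_k)$ and $Q_k=1/N_k$, and put
\[
\ell_Q(x)=\frac{s(Q)}{Q(1+x\,s(Q))}.
\]
For $x=\tau/(1+\tau)$ we have $(D_k+\tau)/(1+\tau)=D_k(1+x\,s(Q_k))$. The right side of (\ref{fam}) is therefore
\begin{equation}\label{riemann}
\sum_{k=1}^K\frac1{Q_k}\log\frac{1+x_{k-1}s(Q_k)}{1+x_ks(Q_k)}
=\sum_{k=1}^K\int_{x_k}^{x_{k-1}}\ell_{Q_k}(x)\,dx,
\end{equation}
which is at most $L_1(\F)$.

Conversely, take a finite set $\mathcal Q$ of qualities with $s(Q)>0$. Each $1/\ell_Q(x)=Q/s(Q)+Qx$ is affine with slope $Q$. Their minimum is concave, so the minimizing $Q$ increases as $x$ goes from $1$ down to $0$. This is the order that Lemma~\ref{family} requires. Hence $\int_0^1\max_{Q\in\mathcal Q}\ell_Q(x)\,dx$ has the form (\ref{riemann}).

A supremum of continuous functions on $[0,1]$ is the supremum of countably many of them. Monotone convergence now gives $L_1(\F)$, and (\ref{square}) gives the value for the square law.
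\end{proof}

To pass to $M$ users, we split the error of the receiver into a part caused by the noise alone and parts involving one user each. This is the first level of Hoeffding's decomposition \cite{Hoeffding}, applied conditionally on the noise. Related projections underlie the Fisher information inequalities of \cite{ABBN,MB}.

\begin{lemma}\label{split}
Fix encoders of finite energy and a noise level. Suppose that the minimum distortion $D$ is below $1$, and let $s=1/D-1$. There are random vectors $R_0=R_0(W)$ and $R_j=R_j(X_j,W)$, $1\le j\le M$, such that
\begin{enumerate}
\item[(a)] $\E R_0=0$, $\E[R_j|W]=0$ for $j\ge1$, and $\sum_{j\ge1}\langle R_j,X_j\rangle=0$;
\item[(b)] $\|R_0\|^2+\sum_{j\ge1}\|R_j\|^2\le M/s$;
\item[(c)] $X_j+R_0+R_j=h_j(U_j+W)$ for some function $h_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{cutset}), $s$ is finite. Let $G=\E[S|V]$, so that $\|G\|^2=\langle G,S\rangle=1-D$. The vector
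\[
R=\sqrt M\Big(\frac G{1-D}-S\Big)
\]
satisfies $\E R=0$, $\langle R,S\rangle=0$ and $\|R\|^2=M/s$. Define
\[
R_0=\E[R|W],\qquad R_j=\E[R|X_j,W]-R_0 .
\]
Since $\langle R_j,X_j\rangle=\langle R,X_j\rangle$, these inner products add up to $\sqrt M\langle R,S\rangle=0$. This proves (a).

Given $W$, the vectors $R_1,\dots,R_M$ are independent with mean zero. Hence $R_0,\dots,R_M$ are orthogonal. Moreover, $\langle R,R_j\rangle=\|R_j\|^2$ for every $j\ge0$, and Bessel's inequality gives (b).

Finally, $\sum_iX_i+R=\sqrt M\,G/(1-D)$ is a function $h(V)$. Conditioning on $(X_j,W)$ gives (c), with $h_j(v)=\E\,h(v+\sum_{i\ne j}U_i)$.
\end{proof}

\begin{theorem}\label{reduction}
For every profile and every $M\ge1$,
\[
E_M(\F)\ge M\,E_1\Big(1+\frac{\F-1}M\Big)\ge L_M(\F).
\]
In particular, $E_M(\F)\ge\sqrt{M\alpha}$ for $\F(Q)=1+\alpha Q^2$.
\end{theorem}

\begin{proof}
From an $M$-user code of energy $E$ we build a single-user code of blocklength $Mn$. It applies $f_j$ to the $j$th sub-block and sends the results in disjoint bands. Its energy per source symbol is $E/M$.

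Fix $N$, and take $D$ and $s$ as in Lemma~\ref{split}. The receiver estimates the $j$th sub-block by applying $c\,h_j$ to the $j$th band, where $c=s/(s+M)$. By (a)--(c), its distortion is
\begin{align*}
&(1-c)^2+c^2\Big(\|R_0\|^2+\frac1M\sum_{j\ge1}\|R_j\|^2\Big)\\
&\qquad\le(1-c)^2+\frac{c^2M}s=\frac1{1+s/M}=\frac{MD}{1+(M-1)D}.
\end{align*}
If $D=1$, the zero estimate attains the last expression. That expression is increasing and $M$-Lipschitz in $D\ge0$, so a slack $\epsilon$ in Definition~1 becomes at most $M\epsilon$. This proves the first inequality. The second follows from Theorem~\ref{closed}, because $M\,L_1(1+(\F-1)/M)=L_M(\F)$.
\end{proof}

\subsection{A Tight Lower Bound at Low Energy}

At a single noise level, the reduction above and (\ref{shannon}) give $F\le1+M(e^{EQ/M}-1)$. This still exceeds the uncoded fidelity at every positive energy. We now close the gap up to the threshold
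\[
\gamma_M=\begin{cases}\sqrt M-1,&M=2,3,\\ M/4,&M\ge4.\end{cases}
\]

\begin{theorem}\label{exact}
Let $M\ge2$ and $0<EQ\le\gamma_M$. For all $m$ and $n$, every code of total energy at most $E$ has distortion
\[
D\ge\frac1{1+EQ}
\]
at quality $Q$. Uncoded transmission attains equality.
\end{theorem}

The proof rests on a single-user inequality in which the part of the error that is linear in the noise has its own weight.

\begin{lemma}\label{key}
Let $X\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $Z\sim\mathcal N(\mathbf 0,\mathbf I_m)$ be independent. Let $U$ be a function of $X$ and $\hat X$ a function of $Y=U+Z$, both square integrable. Suppose that
\[
X-\hat X=\mathbf BZ+\Theta,\qquad\E[\Theta Z^T]=\mathbf 0,
\]
for a constant matrix $\mathbf B$. Then, for every $w\ge1$,
\begin{equation}\label{keyineq}
\|U\|^2+\|\mathbf BZ\|^2+w\|\Theta\|^2\ge2-\frac1w .
\end{equation}
\end{lemma}

\begin{proof}
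In this proof, subscripts denote coordinates. By adding idle channel uses we may assume $m\ge n$. By rotating the source space and the channel space we may assume $(\mathbf BZ)_i=b_iZ_i$ for $1\le i\le n$.

Let $\xi=X-\hat X$. The map $(X,Y)\mapsto(\xi,Y)$ preserves Lebesgue measure, so the differential entropies satisfy
\[
h(\xi,Y)=h(X)+h(Z)=\tfrac{n+m}2\log2\pi e .
\]
Put $u_i=(\E U_i^2)^{1/2}$. For $i\le n$, let $\Delta_i$ be the determinant of the second-moment matrix of $(\xi_i,Y_i)$. Subadditivity of entropy and the Gaussian maximum entropy bound give
\begin{equation}\label{dets}
0\le\sum_{i\le n}\log\Delta_i+\sum_{i>n}\log(1+u_i^2).
\end{equation}

Fix $i\le n$ and write $u=u_i$, $b=b_i$. By the Cauchy--Schwarz inequality, there are real $p$ and $r$ with $\E[\Theta_iU_i]=pu$ and $\E\Theta_i^2=p^2+r^2$. Then
\begin{align*}
\Delta_i&=(p^2+r^2+b^2)(1+u^2)-(pu+b)^2\\
&=(p-bu)^2+r^2(1+u^2)\\
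&\le(wp^2+b^2)\Big(\frac1w+u^2\Big)+wr^2\Big(\frac1w+u^2\Big)\\
&=\big(w\E\Theta_i^2+b^2\big)\Big(\frac1w+u^2\Big).
\end{align*}
The inequality uses Cauchy--Schwarz for the first term and $w\ge1$ for the second. Applying $\log z\le z-1$ to each factor gives
\[
\log\Delta_i\le w\E\Theta_i^2+b_i^2+u_i^2+\frac1w-2 .
\]
We insert this and $\log(1+u_i^2)\le u_i^2$ into (\ref{dets}) and divide by $n$.
\end{proof}

The vector $R_0$ of Lemma~\ref{split} need not be linear in the noise. We will therefore apply Lemma~\ref{key} over a channel that is $w$ times better than the true one. This divides the energy of the linear part of $R_0$ by $w$, and that of the rest by at least $w^2$. The extra factor pays for the weight $w$ in (\ref{keyineq}).

\medskip
\noindent\textit{Proof of Theorem~\ref{exact}:}
Let $\gamma=EQ$. After rescaling, $N=1$ and $\sum_j\|U_j\|^2\le\gamma$. We may assume that the decoder is optimal and that $D<1$. With $s$, $R_j$ and $h_j$ from Lemma~\ref{split}, we must show that $s\le\gamma$.

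The function $M(w-1)/w^2$ increases from $0$ to $\gamma_M$ on $1\le w\le\min\{2,\sqrt M\}$. Choose $w$ in this interval where it equals $\gamma$, and set $t=1-1/w$. Then
\begin{equation}\label{params}
Mt=w\gamma,\qquad w\le M/w .
\end{equation}
Realize the noise as $W=w^{-1/2}Z+t^{1/2}Z'$, where $Z$ and $Z'$ are standard Gaussian vectors, independent of each other and of the sources.

Since $\E R_0=0$, the Hermite expansion of $R_0$ has the form
\[
R_0=\mathbf CW+R_0',\qquad\|R_0\|^2=\|\mathbf CW\|^2+\|R_0'\|^2,
\]
where $R_0'$ contains only degrees two and higher. By Mehler's formula \cite{Janson}, conditioning on $Z$ sends a Hermite polynomial of degree $d$ in $W$ to $w^{-d/2}$ times the same polynomial in $Z$. So $\E[R_0'|Z]$ is uncorrelated with $Z$, and its squared norm is at most $w^{-2}\|R_0'\|^2$. Define
\[
T_j=\E[R_0'|Z]+\E[R_j|X_j,Z].
\]
By (a), $\E[R_j|Z,Z']=\E[R_j|W]=0$. The second term of $T_j$ is thus orthogonal to every function of $Z$. Also $\langle T_j,X_j\rangle=\langle R_j,X_j\rangle$. It follows that
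\begin{gather}
\E[T_jZ^T]=\mathbf 0,\qquad\sum_j\langle T_j,X_j\rangle=0,\label{Torth}\\
\|T_j\|^2\le w^{-2}\|R_0'\|^2+\|R_j\|^2.\label{Tnorm}
\end{gather}

Let $Y_j=\sqrt w\,U_j+Z$. Because $U_j+W=w^{-1/2}Y_j+t^{1/2}Z'$, the estimate
\[
\hat X_j=t\,\E[h_j(U_j+W)\,|\,X_j,Z]
\]
is a function of $Y_j$. By (c), its error is
\[
X_j-\hat X_j=-\frac t{\sqrt w}\,\mathbf CZ+\Big(\frac{X_j}w-tT_j\Big).
\]
By (\ref{Torth}), Lemma~\ref{key} applies with channel input $\sqrt w\,U_j$. It gives
\[
w\|U_j\|^2+\frac{t^2}w\|\mathbf CW\|^2-2t\langle T_j,X_j\rangle+wt^2\|T_j\|^2\ge2t .
\]
We sum over $j$ and use (\ref{Torth}), (\ref{Tnorm}), $w\le M/w$ and (b):
\begin{align*}
2Mt&\le w\gamma+\frac{Mt^2}w\|R_0\|^2+wt^2\sum_{j\ge1}\|R_j\|^2\\
&\le w\gamma+\frac{M^2t^2}{ws}.
\end{align*}
Since $Mt=w\gamma$, this reads $2w\gamma\le w\gamma+w\gamma^2/s$. Hence $s\le\gamma$. \hfill$\blacksquare$
\medskip

Theorem~\ref{exact} also settles the problem of \cite{NG} at low power. With $M\ge4$ users, power $P$ per user and an integer bandwidth ratio $\kappa$, repeating the source $\kappa$ times is optimal whenever $\kappa P/N\le1/4$. For profiles it has the following consequence.

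\begin{corollary}\label{cor}
For every profile and every $M\ge2$,
\[
\sup_{Q>0}\frac{\min\{s(Q),\gamma_M\}}Q\le E_M(\F)\le\sup_{Q>0}\frac{s(Q)}Q .
\]
Hence $E_M(\F)\to\sup_Qs(Q)/Q$ as $M\to\infty$, where the limit may be infinite. For the saturating square law $\F(Q)=1+\alpha\min\{Q,\bar Q\}^2$ with $\alpha\bar Q^2\le\gamma_M$, we have exactly $E_M(\F)=\alpha\bar Q$.
\end{corollary}

\begin{proof}
Uncoded transmission gives the upper bound. If $E$ is achievable and $EQ<\gamma_M$, Theorem~\ref{exact} applies to $E+\epsilon$ for all small $\epsilon$ and gives $s(Q)\le EQ$. Thus $EQ\ge\min\{s(Q),\gamma_M\}$ for every $Q$. The other claims follow by comparing the two bounds.
\end{proof}

\subsection{Upper Bound for $E_M(\F)$}

The uncoded quantization errors of \cite{BT}, an idea that goes back to \cite{MP}, suit the MAC well. The channel adds them, so the receiver suffers the noise once rather than $M$ times. We use that scheme without binning.

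Fix $1=x_0>\dots>x_K>0$, thresholds $0<Q_1\le\dots\le Q_K$ and gains $A_0,\dots,A_K\ge0$. Set $Q_0=0$, $Q_{K+1}=\infty$ and $a_k=A_0+\dots+A_k$. User $j$ quantizes its source as in (F1). Let $\tilde X_{j,k}$ be its error after $k$ layers, with $\tilde X_{j,0}=X_j$. The user sends
\begin{itemize}
\item its $k$th index in a private band, using (F2) at quality $Q_k$, for $1\le k\le K$;
\item the vector $\sqrt{A_k/M}\,\tilde X_{j,k}$ in the $k$th shared band, for $0\le k\le K$.
\end{itemize}

\begin{lemma}\label{scheme}
The profile that equals $1/x_k+a_kQ$ on $Q_k\le Q<Q_{k+1}$, for $0\le k\le K$, is achievable with energy
\begin{equation}\label{energy}
\sum_{k=0}^KA_kx_k+M\sum_{k=1}^K\frac1{Q_k}\log\frac{x_{k-1}}{x_k}.
\end{equation}
\end{lemma}

\begin{proof}
By (F1) and (F2), the energy is at most (\ref{energy}) plus $O(\delta)$. The errors of different users are independent with mean zero. Hence $\tilde S_k=M^{-1/2}\sum_j\tilde X_{j,k}$ satisfies $\|\tilde S_k\|^2\le x_k$.

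Let $Q_k\le Q<Q_{k+1}$, and suppose first that the receiver has the first $k$ indices of every user. It then knows $S-\tilde S_k$, and also $\tilde S_i-\tilde S_k$ for $i\le k$. So it can turn the $i$th shared band into $Y_i=\sqrt{A_i}\,\tilde S_k+W_i$. The estimate
\[
\frac{Q\sum_{i\le k}\sqrt{A_i}\,Y_i}{1/x_k+a_kQ}
\]
of $\tilde S_k$ has distortion at most $1/(1/x_k+a_kQ)$.

The actual receiver uses the decoded indices and projects its estimate of $S$ onto the ball of radius $2\sqrt n$. If the indices are correct and $S$ lies in the ball, the projection does not increase the error. The complementary event has vanishing probability, uniformly in $Q$. On it, the squared error per symbol is at most $2S^TS/n+8$, which has a bounded second moment. By Cauchy--Schwarz, its contribution vanishes uniformly in $Q$.
\end{proof}

Lemma~\ref{scheme} shows that the threshold in Theorem~\ref{exact} has the right order. Suppose $\gamma=EQ>M-1$. Take $K=1$, $Q_1=Q$, $A_0=0$, $x_1=e^{-(\gamma-M+1)/M}$ and $A_1=(M-1)/(Qx_1)$. The energy is $E$, and the fidelity at $Q$ is
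\[
M\exp\Big(\frac{\gamma-M+1}M\Big)>1+\gamma .
\]
So $\gamma_M$ cannot be replaced by any number above $M-1$.

\begin{theorem}\label{four}
For every profile and every $M\ge1$,
\[
L_M(\F)\le E_M(\F)\le4L_M(\F).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{reduction}. For the upper bound we may assume $0<L_M(\F)<\infty$. Then $\psi=\psi_M$ is positive and finite on $(0,1]$. By (\ref{psi}), $\psi(x)$ is nonincreasing and $x\psi(x)$ is nondecreasing. Whenever $s(Q)>0$, (\ref{psi}) also gives
\[
\frac1{\psi(x)}\le\frac Q{s(Q)}+\frac{Qx}M .
\]
Therefore
\begin{equation}\label{slope}
s(Q)\le2\psi(x)Q\quad\text{for all }Q\le\frac M{2x\psi(x)} .
\end{equation}

Fix $\theta\in(0,1)$ and apply Lemma~\ref{scheme} with
\[
x_k=\theta^k,\qquad a_k=2\psi(x_k),\qquad Q_k=\frac M{2x_{k-1}\psi(x_{k-1})}.
\]
Both $a_k$ and $Q_k$ are nondecreasing, as required. For $k<K$ and $Q_k\le Q<Q_{k+1}$, (\ref{slope}) shows that $1/x_k+a_kQ\ge\F(Q)$. For $Q\ge Q_K$, the distortion in Lemma~\ref{scheme} is at most $\theta^K$. For large $K$, this is absorbed by the slack in Definition~1.

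Summation by parts bounds the uncoded energy:
\[
\sum_{k=0}^KA_kx_k=\sum_{k=0}^{K-1}a_k(x_k-x_{k+1})+a_Kx_K\le2L_M(\F).
\]
The digital energy is
\[
\frac{\log(1/\theta)}{1-\theta}\sum_{k=1}^K2\psi(x_{k-1})(x_{k-1}-x_k)
\le\frac{2\log(1/\theta)}{1-\theta}L_M(\F).
\]
Letting $\theta\to1$ completes the proof.
\end{proof}

In particular, a profile is achievable with finite energy if and only if the integral (\ref{L}) is finite. For $\F(Q)=1+\alpha Q^p$ with $p>1$, the supremum in (\ref{psi}) is attained at $\alpha Q^px=(p-1)M$, and
\[
L_M(\F)=\alpha^{1/p}\big((p-1)M\big)^{1-1/p}.
\]

For the square law we can do better, because the receiver needs only the sum of the quantized sources. The next scheme combines uncoded quantization errors with the decoding of a sum from lattice cosets \cite{KP}. Lattice refinement of an analog estimate is also the basis of the schemes in \cite{NG,LK}.

\begin{theorem}\label{lattice}
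For $\F(Q)=1+\alpha Q^2$ and every $M\ge1$,
\[
E_M(\F)\le2\sqrt{\tfrac43(1+\log4)}\,\sqrt{M\alpha}<3.57\sqrt{M\alpha}.
\]
\end{theorem}

\begin{proof}
Fix $A_0>0$ and let $a_k=4^kA_0$. For $1\le k\le K$, put
\[
A_k=3a_{k-1},\qquad Q_k=\frac{a_{k-1}}\alpha,\qquad\sigma_k^2=\frac M{Q_kA_k}.
\]
Take a lattice $\Lambda_k$ from (F3) for the variance $\sigma_k^2$, and let $\lambda_{j,k}$ be its point nearest to $X_j$. User $j$ sends $\sqrt{A_0/M}\,X_j$ in shared band $0$, and $\sqrt{A_k/M}\,(X_j-\lambda_{j,k})$ in shared band $k$. It also sends the coset of $\lambda_{j,k}$ modulo $2\Lambda_k$ in a private band, using (F2) at quality $Q_k$. This coset has rate $\log2$. Up to $O(\delta)$, the total energy is at most
\begin{equation}\label{latticeenergy}
A_0+\sum_{k=1}^K\frac{M(1+\log4)}{Q_k}\le A_0+\frac43(1+\log4)\frac{M\alpha}{A_0}.
\end{equation}

Write $\Sigma=\sum_jX_j$. We claim that for $Q\ge Q_k$, outside an event of vanishing probability, the receiver obtains $\Sigma$ plus white Gaussian noise of variance $M/(Qa_k)$. This noise is a fixed linear combination of the noises in shared bands $0,\dots,k$.

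Band $0$ gives the claim for $k=0$. Assume it for $k-1$. After scaling, band $k$ carries $\Sigma-\sum_j\lambda_{j,k}$ plus independent noise of variance $M/(QA_k)$. Subtracting it from the previous estimate leaves $\sum_j\lambda_{j,k}$ plus white Gaussian noise of variance
\[
\frac MQ\Big(\frac1{a_{k-1}}+\frac1{A_k}\Big)=\frac{4M}{QA_k}\le4\sigma_k^2 .
\]
The private messages give the coset of $\sum_j\lambda_{j,k}$ modulo $2\Lambda_k$. By (F3), the nearest point of that coset is the correct one, with an error probability that vanishes uniformly in $Q\ge Q_k$. Band $k$ then provides a second noisy copy of $\Sigma$. Weighting the two copies in the ratio $a_{k-1}:A_k$ proves the claim.

Linear estimation now gives fidelity $1+a_kQ$ for $Q\ge Q_k$. This is at least $\F(Q)$ for $Q\le a_k/\alpha$, so the profile is met for all $Q<Q_K$. For $Q\ge Q_K$, the distortion is at most $1/(1+a_KQ_K)$, which tends to zero as $K$ grows. Decoding errors are handled by projection, as in Lemma~\ref{scheme}. Minimizing (\ref{latticeenergy}) over $A_0$ proves the theorem.
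\end{proof}

Table~\ref{tab} sets the new bounds beside those of Section~III.

\begin{table*}[t]
\centering
\caption{The bounds of Section III and the bounds proved here}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Quantity & Section III & This paper\\\hline\hline
Square law, one user, lower bound on energy & $0.9057\sqrt\alpha$ & $\sqrt\alpha$\\\hline
Square law, $M$ users, lower bound on energy & $(2/e)\sqrt{M\alpha}$ & $\sqrt{M\alpha}$\\\hline
Square law, $M$ users, upper bound on energy & $ME_1(\F)$, of order $M\sqrt\alpha$ & $3.57\sqrt{M\alpha}$\\\hline
Best fidelity for $M\ge2$ and $EQ\le\gamma_M$ & between $1+EQ$ and $e^{EQ}$ & exactly $1+EQ$\\\hline
\end{tabular}
\end{table*}

\section{Conclusions and Future Work}

For the sum of independent Gaussian sources over an equal-gain Gaussian MAC, the integral $L_M(\F)$ gives the minimum energy of every profile within a factor of $4$. No other code can therefore save more than this factor over layered quantization with uncoded errors, whatever the number of users. With two or more users and $EQ\le\gamma_M$, the uncoded layer alone is exactly optimal.

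Two constants remain open. For the square law, we have only placed $E_M(\F)/\sqrt{M\alpha}$ between $1$ and $3.57$, and Theorem~\ref{closed} shows that a better single-user lower bound cannot come from Lemma~\ref{family}. The largest $EQ$ up to which uncoded transmission is optimal lies between $\gamma_M$ and $M-1$. Our proof loses this ground in treating the nonlinear part of $R_0$, and we expect $M-1$ to be the true value.

\begin{thebibliography}{99}
\bibitem{KT} E. K\"oken and E. Tuncel, ``On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{BT} M. Baniasadi and E. Tuncel, ``Minimum energy analysis for robust Gaussian joint source-channel coding with a square-law profile,'' arXiv:1908.01463, 2019.
\bibitem{BKT} M. Baniasadi, E. K\"oken, and E. Tuncel, ``Minimum energy analysis for robust Gaussian joint source-channel coding with a distortion-noise profile,'' \emph{IEEE Trans. Inf. Theory}, 2022.
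\bibitem{LK} O. Lev and A. Khina, ``Universal joint source-channel coding under an input energy constraint,'' arXiv:2109.02337; journal version in \emph{Entropy}, vol.~25, art.~1522, 2023.
\bibitem{NG} B. Nazer and M. Gastpar, ``The case for structured random codes in network capacity theorems,'' \emph{Eur. Trans. Telecommun.}, 2008, arXiv:0802.0342.
\bibitem{Gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{LT} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Jain} A. Jain, D. G\"und\"uz, S. R. Kulkarni, H. V. Poor, and S. Verd\'u, ``Energy-distortion tradeoffs in Gaussian joint source-channel coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{JMT} S. K. Jha, P. Mayekar, and H. Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
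\bibitem{RFZ} Z. Reznic, M. Feder, and R. Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{TDS} C. Tian, S. Diggavi, and S. Shamai, ``Approximate characterizations for the Gaussian source broadcast distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{EC} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{Verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{ELZ} U. Erez, S. Litsyn, and R. Zamir, ``Lattices which are good for (almost) everything,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe, and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol.~17, 2004.
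\bibitem{MB} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{MP} U. Mittal and N. Phamdo, ``Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{KP} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\end{thebibliography}

\end{document}
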